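\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assum}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{alg}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\diag}{\mathrm{diag}}
\allowdisplaybreaks

\title{\bf Optimal node-wise membership estimation in directed networks with arbitrary row degrees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how accurately the membership of each node can be estimated under the directed degree corrected mixed membership (DiDCMM) model. The network has $n$ row nodes with degree parameters $\theta_i$, $m$ column nodes and a fixed number of communities. The bounds of Qing (2021) contain powers of $\theta_{\max}/\theta_{\min}$ as high as $15.5$. We replace them by rates that are minimax optimal for every degree sequence and every aspect ratio. Let $\sigma$ be the smallest singular value of the connectivity matrix, let $\T=\sum_i\theta_i\min(1,m\sigma^2\theta_i)$, and let $L\ge\log(n+m)$. Suppose that the communities are balanced and $\min(m,\sigma^2\T)\ge CL$. With probability $1-e^{-L}$, a polynomial-time algorithm has error of order $\sigma^{-1}\sqrt{L/\T}$ at each column node and
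\[
\sigma^{-1}\sqrt{L/(m\min(\theta_i,\theta_*))}+\sqrt{L/\T}
\]
at row node $i$, where every row community has a pure node with degree parameter at least $\theta_*$. The algorithm knows neither $\sigma$ nor the degree parameters. We prove that each term is necessary, and so is the condition on $\sigma^2\T$. The general form of the upper bound needs no balance among the row communities.
\end{abstract}

\section{Introduction}\label{sec1}
Nodes of a network often take part in several communities, and their degrees can differ by orders of magnitude. For undirected networks, \cite{MMSB} introduces the mixed membership stochastic blockmodel, and \cite{JKL,Mao18,Mao21} give node-wise error bounds for spectral methods under this model and its degree corrected versions. \cite{JK} proves a minimax lower bound. \cite{KW} treats severe degree heterogeneity with a regularized Laplacian. It assumes that each community has a pure node whose degree is at least a constant times the average, and it obtains node-wise bounds whose average is optimal up to a logarithmic factor. \cite{PA} studies undirected multilayer networks.

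Directed and bipartite networks have two sets of nodes, possibly of very different sizes. \cite{DISIM} proposes co-blockmodels for them, and \cite{QW} allows mixed memberships without degree correction. \cite{Cai,NST,BT} show that the smaller side can be clustered even when the nodes of the larger side have very few edges, and \cite{KWtopic} studies the analogous regime in topic models. \cite{Qing26} adds degree correction for non-overlapping communities, under conditions that involve powers of the ratio of the largest to the smallest degree parameter.

Mixed memberships and row degree heterogeneity are combined in the DiDCMM model of Qing \cite{Qing}. The main result there (Theorem 4.6 and Corollary 4.7) concerns the spectral algorithm DiMSC. Take a fixed number $K$ of balanced communities, and write $N=n+m$, $\chi=\theta_{\max}/\theta_{\min}$ and $\sigma=\sigma_K(P)$, where $P$ is the connectivity matrix. The stated bounds on the largest row error and the largest column error are
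\begin{equation}\label{old}
O\Big(\frac{\chi^{15.5}}{\sigma}\sqrt{\frac{\log N}{m\theta_{\min}}}\Big)
\quad\text{and}\quad
O\Big(\frac{\chi^{0.5}}{\sigma}\sqrt{\frac{\log N}{n\theta_{\min}}}\Big),
\end{equation}
provided that the expected adjacency matrix $\Omega$ satisfies $\sigma_K^2(\Omega)\ge C\theta_{\max}N\log N$. A single row of very small degree makes both bounds vacuous.

We improve this result for fixed $K$ and balanced column communities, in three ways.
\begin{itemize}
\item[(i)] We give an algorithm whose node-wise error bounds hold for all degree sequences and all row memberships (Theorem \ref{main}). Its signal condition is weaker than that of \cite{Qing}, and it can hold when every row has expected degree tending to zero. The factors $\chi^{15}$ and $\kappa^{4.5}(\Pi_r'\Pi_r)$ of \cite[Theorem 4.6]{Qing} disappear (Corollary \ref{compare}).
\item[(ii)] We prove matching lower bounds for each degree sequence and each individual node (Theorem \ref{minimax}). The column rate is governed by the \emph{effective degree} $\T=\sum_i\theta_i\min(1,m\sigma^2\theta_i)$, which can be far smaller than the degree of a column.
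\item[(iii)] We correct two points concerning the row nodes. A unit diagonal of $P$ does not determine their memberships unless the row and column communities are paired in advance (Proposition \ref{id}). Also, the optimal row rate contains the term $\sqrt{L/\T}$, so the first bound in \eqref{old} cannot hold for any estimator when $m$ is much larger than $n$ (Remark \ref{coupling}).
\end{itemize}

Several ingredients come from earlier work. The closest precedent for $\T$ is \cite{Duchi}, where a sum of the same form gives the optimal principal angle error for sub-Gaussian data with known, unequal noise levels; see also \cite{Hong}. That paper also uses cross products of independent samples. Here the noise levels are unknown, they cannot be estimated consistently for sparse rows, and the loss is node-wise. Regularized degree normalization is used in \cite{QR,DISIM,KW}, with a regularizer near the average degree. Our analysis calls for a regularizer of order $\sigma^{-2}$ instead. Splitting the nodes to gain independence follows \cite{AGHK,ZA}. Absorbing linear noise terms into the signal is in the spirit of \cite{ZC}, and our embedding is a generalized Nystr\"om formula \cite{Nak}. Our corner search adds a confidence penalty to successive projection \cite{GV}, preconditioned as in \cite{GM}. The lower bounds are stated at a given confidence level, as in \cite{MVS}.

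Section \ref{sec2} recalls the model and Section \ref{sec3} describes the algorithm. Sections \ref{sec4} and \ref{sec5} state the upper and lower bounds, and Section \ref{sec6} concludes. All proofs are in the appendix.

\textbf{\textit{Notations.}}
For a matrix $M$, we write $M'$ for its transpose, $\|M\|$ and $\|M\|_F$ for its spectral and Frobenius norms, and $\kappa(M)$ for its condition number. Its $k$-th largest singular value and eigenvalue are $\sigma_k(M)$ and $\lambda_k(M)$. Submatrices are written $M(i,:)$, $M(i,J)$ and so on. The vectors $e_k$ form the standard basis. For $z\in\mathbb R^K$ with positive part $z_+$, put $\mathcal N(z)=z_+/\|z_+\|_1$, and $\mathcal N(z)=\mathbf 1/K$ if $z_+=0$. Constants $c,C$, and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $K$ and on the balance constant $b$ introduced below. For symmetric matrices, $\succeq$ and $\asymp$ refer to the positive semidefinite order.

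\section{The directed degree corrected mixed membership model}\label{sec2}
Let $K\ge2$. Row node $i\le n$ has a degree parameter $\theta_i>0$ and a probability vector $\pi_i\in\mathbb R^K$. Column node $j\le m$ has a probability vector $\gamma_j\in\mathbb R^K$. These vectors are the rows of $\Pi_r$ and $\Pi_c$, and $\Theta=\diag(\theta_1,\dots,\theta_n)$. Let $P$ be a nonnegative, nonsingular $K\times K$ matrix. Under DiDCMM, the matrix $A\in\{0,1\}^{n\times m}$ has independent entries and
\[
\Omega=\E A=\Theta\Pi_rP\Pi_c'.
\]
A node is pure if its membership vector is some $e_k$. As in \cite{Qing}, we assume throughout that every row community and every column community has a pure node.

The scale of each row of $P$ has to be fixed by a convention. \cite{Qing} asks for a unit diagonal. We use the following condition.
\begin{itemize}
\item (I) The largest entry in each row of $P$ equals $1$.
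\end{itemize}

\begin{prop}\label{id}
(Identifiability).
(a) Every DiDCMM has a parametrization satisfying (I), which is unique up to relabeling the row communities and the column communities. Passing to it does not change $\Pi_c$. It does not change $\Pi_r$ if the rows of $P$ have equal maxima.

(b) There are two parameter sets with unit-diagonal connectivity matrices and the same $\Omega$ whose row memberships differ by more than a relabeling.
\end{prop}

The identifiability proof in \cite{Qing} uses the same ordered lists of pure nodes for both parameter sets. This pairs the row communities with the column communities, and part (b) shows that the pairing matters. When $P$ has unit diagonal and entries at most $1$, the two conventions agree. They also give the same memberships in all simulation designs of \cite{Qing}. From now on (I) is in force.

Put $q_i=P'\pi_i$, so that $\Omega_{ij}=\theta_iq_i'\gamma_j$. Condition (I) gives
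\begin{equation}\label{basic}
q_i\in[0,1]^K,\qquad \|q_i\|_1\ge1,\qquad \Omega_{ij}\le\theta_i\le K,\qquad \max_j(P\gamma_j)_k=1\ \text{ for all }k.
\end{equation}
For $\theta_i\le K$, note that $\theta_i\|q_i\|_1$ is the sum of $\Omega_{ij}$ over $K$ pure columns.

\section{Algorithm}\label{sec3}
We first explain the method when $\Omega$ is known, and then turn to the real case.

\subsection{The ideal simplex and the ideal cone}
Let $X\in\mathbb R^{n\times K}$ and $Y\in\mathbb R^{m\times K}$ be any matrices for which $F=X'\Theta\Pi_rP$ and $D=\Pi_c'Y$ are invertible. Then
\[
y_j:=X'\Omega(:,j)=F\gamma_j,\qquad x_i':=\Omega(i,:)Y(X'\Omega Y)^{-1}=\theta_iq_i'F^{-1}.
\]
The $y_j$ lie in a simplex, and their barycentric coordinates are the $\gamma_j$. The $x_i$ lie in a cone. A matrix whose columns $v_k$ span the edges of this cone has, up to order, the form $V=(F')^{-1}P'\diag(\alpha)^{-1}$ with $\alpha>0$. By \eqref{basic}, $\max_jv_k'y_j=1/\alpha_k$, and therefore
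\[
\diag\big(\max_jv_1'y_j,\dots,\max_jv_K'y_j\big)V^{-1}x_i=\theta_i\pi_i .
\]
\cite{Qing} finds these two structures in the singular vectors of $\Omega$. Since they are present for any such $X$ and $Y$, we may choose $X$ and $Y$ to make the noise small.

\subsection{Penalized successive projection}
In the real case the rows have different noise levels, and we do not know how noisy the pure rows are. We therefore penalize each point by a bound on its error.

\begin{alg}[Penalized successive projection, PSP]\label{psp}
The input consists of points $p_i\in\mathbb R^K$ and radii $r_i\ge0$. A \emph{pass} selects indices $i_1,\dots,i_K$ in turn. The index $i_k$ maximizes $\|Q_kp_i\|-2r_i$, where $Q_k$ is the projector onto the orthogonal complement of $p_{i_1},\dots,p_{i_{k-1}}$.
\begin{enumerate}
\item Run a pass, and let $V_0$ have the selected points as columns.
\item Run a pass on the points $V_0^{-1}p_i$ with radii $\|V_0^{-1}\|r_i$. Return the matrix $\hat V$ whose columns are the original points $p_i$ with the indices selected in this pass.
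\end{enumerate}
\end{alg}

\begin{lem}\label{corner}
Let $V$ be invertible, and suppose that $\|p_i-V\omega_i\|\le r_i$ for probability vectors $\omega_i$. Suppose that for each $k$ some $i$ has $\omega_i=e_k$ and $r_i\le r_*$. If $\epsilon=r_*\|V^{-1}\|\le c$, then $\|V^{-1}\hat V-\mathcal P\|\le C\epsilon$ for a permutation matrix $\mathcal P$. Here $c$ and $C$ depend only on $K$.
\end{lem}

If all radii are equal, they do not affect the output and need not be known.

\subsection{The weighted simplex and cone algorithm}
The algorithm below uses constants $c_0$, $\tau_0$ and $C_1$ that depend only on $K$ and $b$. Its input is $A$, $K$ and a confidence parameter $L\ge\log N$.

\begin{alg}[Weighted Simplex \& Cone, WSC]\label{wsc}\leavevmode
\begin{enumerate}
\item Assign the rows independently and uniformly to six groups $R_{as}$, and the columns to six groups $J_{as}$, where $a\in\{1,2,3\}$ and $s\in\{1,2\}$. Put $R_a=R_{a1}\cup R_{a2}$ and $J_a=J_{a1}\cup J_{a2}$.
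\item For each $a$, put $d_{is}=\sum_{j\in J_{as}}A_{ij}$ and
\[
G_\tau=\sum_{i\in R_{a1}}\frac{A(i,J_{a1})'A(i,J_{a2})}{\sqrt{(d_{i1}+\tau)(d_{i2}+\tau)}} .
\]
Let $\hat\tau_a$ be the first $\tau\le N^4$ in the grid $\{\tau_0,2\tau_0,4\tau_0,\dots\}$ with $\tau\sigma_K(G_\tau)\ge c_0\sigma_1(G_\tau)$. Form the matrix of the top $K$ left singular vectors of $G_{\hat\tau_a}$, project each row onto the centered ball of radius $\sqrt{12/(bm)}$, and call the result $Y_a$. Put
\[
X_a(i,:)=\frac{A(i,J_{a1})Y_a}{d_{i1}+\hat\tau_a},\qquad i\in R_{a2}.
\]
Pad $X_a$ and $Y_a$ with zero rows to sizes $n\times K$ and $m\times K$.
\item With $H_{ag}=X_a'AY_g$, put
\[
y_j=\begin{cases}X_1'A(:,j),&j\notin J_1,\\ H_{13}H_{23}^{-1}X_2'A(:,j),&j\in J_1,\end{cases}
\qquad
x_i'=\begin{cases}A(i,:)Y_3H_{13}^{-1},&i\notin R_3,\\ A(i,:)Y_2H_{12}^{-1},&i\in R_3.\end{cases}
\]
With $\Psi=m^{-1}\sum_jy_jy_j'$, replace $y_j$ by $\Psi^{-1/2}y_j$ and $x_i$ by $\Psi^{1/2}x_i$.
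\item Run PSP on the $y_j$ with equal radii to get $\hat B$. Output $\hat\gamma_j=\mathcal N(\hat B^{-1}y_j)$.
\item Put $d_i=\sum_jA_{ij}$ and $\bar y=m^{-1}\sum_jy_j$. Run PSP on the points $p_i=x_i/(x_i'\bar y)$ with radii $r_i=C_1\sqrt{L/d_i}$, keeping only the rows with $d_i\ge C_1^2L$. Let $\hat V$, with columns $\hat v_k$, be the result. Let $\hat\Lambda$ be diagonal with entries $\max_j\hat v_k'y_j$. Output $\hat\pi_i=\mathcal N(\hat\Lambda\hat V^{-1}x_i)$ for all $i$.
\end{enumerate}
If an operation is undefined, the outputs that depend on it are set to $\mathbf 1/K$.
\end{alg}

The main cost is $O(\log N)$ singular value decompositions. Step 2 reads only the three diagonal blocks $A(R_a,J_a)$, and Step 3 multiplies its results with the other blocks.

\section{Consistency results}\label{sec4}
For $\tau\ge1$ define
\[
t_i(\tau)=\theta_i\min\Big(1,\frac{m\theta_i}{\tau}\Big),\qquad T(\tau)=\sum_it_i(\tau),\qquad \Sigma(\tau)=\sum_it_i(\tau)\pi_i\pi_i',
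\]
and put $\F(\tau)=P'\Sigma(\tau)P$ and $\mu(\tau)=\lambda_K(\F(\tau))$. The function $\tau\mu(\tau)$ is positive, continuous and nondecreasing, while $T(\tau)$ decreases continuously to zero. So we can define
\[
\tau_*=\min\{\tau\ge1:\ \tau\mu(\tau)\ge bT(\tau)\},\quad \F_*=\F(\tau_*),\quad \mu_*=\mu(\tau_*),\quad \lambda_*=\lambda_K(\Sigma(\tau_*)).
\]
The matrix $\F_*$ plays the role of the Fisher information for one column membership, and $\sigma_K^2(P)\lambda_*\le\mu_*\le K^2\lambda_*$. Finally, let
\[
\theta_*=\min_k\max\{\theta_i:\ \pi_i=e_k\}.
\]

\begin{assum}\label{a1}
For a constant $b\in(0,1)$, we have $\lambda_K(\Pi_c'\Pi_c)\ge bm$. Moreover, $L\ge\log N$ and $\min(m,\mu_*)\ge C_0L$, where $C_0=C_0(K,b)$ is sufficiently large.
\end{assum}

Under Assumption \ref{a1}, and for suitable $c_0$ and $\tau_0$, the next three lemmas hold on one event of probability at least $1-e^{-2L}$. Put $F_a=X_a'\Theta\Pi_rP$ and $D_a=\Pi_c'Y_a$. The first lemma says that Step 2 finds a good regularizer.

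\begin{lem}\label{lemY}
For each $a$, we have $\hat\tau_a\le\tau_0\tau_*$, $T(\hat\tau_a)/\hat\tau_a\lesssim\mu(\hat\tau_a)$ and $\sigma_K(D_a)\gtrsim\sqrt m$.
\end{lem}

The individual rows of $X_a$ may be almost pure noise. Taken together, they still form a nearly optimal set of weights.

\begin{lem}\label{lemX}
For each $a$, the matrix $F_a$ is invertible. The vectors $\xi_i=\F_*^{1/2}F_a^{-1}X_a(i,:)'$ satisfy $\sum_i\theta_i\|\xi_i\|^2\lesssim1$ and $\max_i\|\xi_i\|\lesssim L^{-1/2}$.
\end{lem}

\begin{lem}\label{embed}
(Node-wise embedding error). There is a matrix $B$ with $\|B\|+\|B^{-1}\|\lesssim1$ such that Step 3 returns $y_j=B(\gamma_j+\varepsilon_j)$ and $x_i=(B')^{-1}(\theta_iq_i+f_i)$, where for all $i$ and $j$,
\[
\|\varepsilon_j\|\lesssim\sqrt{L/\mu_*},\qquad \|P\varepsilon_j\|\lesssim\sqrt{L/\lambda_*},\qquad \|f_i\|\lesssim\sqrt{\theta_iL/m}+L/m .
\]
\end{lem}

These lemmas lead to our main theorem.

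\begin{thm}\label{main}
Under DiDCMM and Assumption \ref{a1}, with probability at least $1-e^{-L}$, there are permutation matrices $\mathcal P_r$ and $\mathcal P_c$ such that the output of WSC satisfies, for all $i$ and $j$,
\begin{align*}
\|\hat\pi_i-\mathcal P_r\pi_i\|_1&\le C\bigg(\frac1{\sigma_K(P)}\sqrt{\frac{L}{m\min(\theta_i,\theta_*)}}+\sqrt{\frac L{\lambda_*}}\bigg),\\
\|\hat\gamma_j-\mathcal P_c\gamma_j\|_1&\le C\sqrt{\frac L{\mu_*}} .
\end{align*}
\end{thm}

The choice $L=4\log N$ gives the probability $1-o(N^{-3})$ used in \cite{Qing}. To compare the two results, let
\[
\varpi=\frac{\sqrt{\theta_{\max}L}}{\theta_{\min}\sigma_K(P)\sigma_K(\Pi_r)\sigma_K(\Pi_c)},
\]
which is the singular vector error bound of \cite[Lemma 4.3]{Qing}. For fixed $K$ and balanced columns, \cite[Theorem 4.6]{Qing} then states row and column bounds of order
\[
\chi^{15}\,\kappa^{4.5}(\Pi_r'\Pi_r)\,\frac{n}{\min_k\sum_i\pi_i(k)}\;\varpi\sqrt n
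\qquad\text{and}\qquad \varpi\sqrt m .
\]

\begin{cor}\label{compare}
Suppose that $\lambda_K(\Pi_c'\Pi_c)\ge bm$, $L\ge\log N$ and $\sigma_K^2(\Omega)\ge C\theta_{\max}NL$ for a large $C$. Then Assumption \ref{a1} holds. The row and column bounds of Theorem \ref{main} are at most of order $\varpi(\sqrt n+\sigma_K(P)\sqrt m)$ and $\varpi\sqrt m$, respectively.
\end{cor}

Thus all three factors in front of $\varpi\sqrt n$ are removed. The added term matters only when $\sigma_K^2(P)m\gg n$, and we show next that it cannot be avoided. Theorem \ref{main} is in general much stronger than Corollary \ref{compare}, because it does not involve $\theta_{\min}$.

\section{Optimality results}\label{sec5}
Fix any degree profile $1/2\ge\vartheta_1\ge\dots\ge\vartheta_n>0$. Fix also $\sigma\in(0,1/4]$, $b\in(0,1/(32K)]$, and a level $\vartheta_*=\vartheta_{i_*}$ with $i_*\ge K+1$. Put
\[
w_i=\vartheta_i\min(1,m\sigma^2\vartheta_i),\qquad \T=\sum_iw_i .
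\]
Let $\mathcal C$ be the class of DiDCMM parameters that satisfy (I) and
\begin{gather*}
\vartheta_i/2\le\theta_i\le\vartheta_i\ \text{ for all }i,\qquad \theta_*\ge\vartheta_*/2,\qquad\sigma_K(P)\ge\sigma,\\
\lambda_K(\Pi_c'\Pi_c)\ge4bm,\qquad \lambda_K\Big(\sum_iw_i\pi_i\pi_i'\Big)\ge4b\T .
\end{gather*}
Define the rates
\[
\delta_c(L)=\min\Big\{1,\frac1\sigma\sqrt{\frac L\T}\Big\},\qquad
\delta_{r,i}(L)=\min\Big\{1,\frac1\sigma\sqrt{\frac{L}{m\min(\vartheta_i,\vartheta_*)}}+\sigma\delta_c(L)\Big\}.
\]
For the lower bounds we use the loss $\ell(z,z')=\min_{\mathcal P}\|z-\mathcal Pz'\|_1$, which lets each node choose its own relabeling.

\begin{thm}\label{minimax}
(a) Suppose that $L\ge\log N$ and $\min(m,\sigma^2\T)\ge CL$. For every parameter in $\mathcal C$, with probability at least $1-e^{-L}$, WSC satisfies $\|\hat\pi_i-\mathcal P_r\pi_i\|_1\lesssim\delta_{r,i}(L)$ and $\|\hat\gamma_j-\mathcal P_c\gamma_j\|_1\lesssim\delta_c(L)$ for all $i$ and $j$.

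(b) Suppose that $m\ge4K$, $w_1\le\T/(8K^2)$ and $L\ge5$. For every $i$, every $j$ and all estimators,
\[
\sup_{\mathcal C}\mathbb P\big(\ell(\hat\pi_i,\pi_i)\ge c\,\delta_{r,i}(L)\big)>e^{-L},\qquad
\sup_{\mathcal C}\mathbb P\big(\ell(\hat\gamma_j,\gamma_j)\ge c\,\delta_c(L)\big)>e^{-L}.
\]

(c) Suppose that $m\ge C$ and $w_1\le\T/(8K^2)$. For all estimators,
\[
\sup_{\mathcal C}\mathbb P\big(\max_j\ell(\hat\gamma_j,\gamma_j)\ge c\,\delta_c(\log m)\big)\ge1/2 .
\]
Parts (b) and (c) remain true if $P$ is also required to have unit diagonal.
\end{thm}

The hypotheses of (a) imply those of (b). So WSC is optimal up to a constant at every node, including the dependence on $L$. If $n$ is at most polynomial in $m$ and $w_1\le\T/(8K^2)$, then (a) and (c) show that all column memberships can be estimated consistently if and only if $\sigma^2\T/\log m\to\infty$.

\begin{rem}
Let $\vartheta_i=i^{-\beta}/2$ with $0<\beta<1$, and fix $\sigma$. If $n=m$, every node has error $O(\sqrt{n^{\beta-1}\log n})$. In contrast, the row bound in \eqref{old} tends to zero only for $\beta<1/32$, and the column bound only for $\beta<1/2$.

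Now let $n\gg m^{1/\beta}$. For $\beta<1/2$ we get $\T\asymp mn^{1-2\beta}$, and almost all of $\T$ comes from rows of expected degree below one. For $\beta>1/2$ we get $\T\asymp m^{(1-\beta)/\beta}$. In this case further rows increase the column degrees without bound, yet they do not improve the optimal rate. The constants in this remark also depend on $\beta$ and $\sigma$.
\end{rem}

\begin{rem}\label{coupling}
The term $\sigma\delta_c(L)$ appears because the scale of each row of $P$ must be learned from the pure columns. Take $K=2$, $\sigma=1/4$, $\vartheta_i=1/2$ and $m=n^2$. For large $n$, the unit-diagonal members of $\mathcal C$ satisfy the stated hypotheses of \cite[Corollary 4.7]{Qing}, and \eqref{old} would give row error $O(\sqrt{\log n}/n)$. By part (b), every estimator has error at least $c\sqrt{\log n/n}$ with probability more than $1/N$ at one of these members. So that corollary needs a restriction on $m/n$. Its proof does treat the aspect ratio as bounded at one step.
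\end{rem}

\section{Discussion and conclusion}\label{sec6}
We have determined the node-wise minimax rate under DiDCMM for an arbitrary degree profile, in the range where the column memberships can be estimated. The row rate has three sources: the edges of the node itself, the pure rows, and the pure columns. The column rate depends on the degrees only through $\T$.

Some questions remain. Our constants depend on $K$ and on the balance of the column communities, and we claim no improvement over \cite{Qing} in these two parameters. The tuning constants come from the proofs and have not been calibrated numerically. When $\sigma^2\T\ll L$ and $\sigma$ is small, the rows may be estimable although the columns are not. For that regime we prove only the lower bound.

\appendix
\section{Proof for identifiability}
\begin{proof}[Proof of Proposition \ref{id}]
(a) Let $\Lambda$ be the diagonal matrix of the row maxima of $P$. Replace $P$ by $\Lambda^{-1}P$ and $\theta_i\pi_i$ by $\theta_i\Lambda\pi_i$. This preserves $\Omega$, $\Pi_c$ and the pure nodes. It also preserves $\Pi_r$ if $\Lambda$ is a multiple of $I$.

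For uniqueness, note that the columns of $\Theta\Pi_rP$ are linearly independent and are the vertices of the convex hull of the columns of $\Omega$. So $\Omega$ determines $\Theta\Pi_rP$ and $\Pi_c$ up to the order of the columns. The rows of $P$ span the extreme rays of the cone generated by the rows of $\Theta\Pi_rP$, and (I) fixes their scales. This determines $P$ up to the order of its rows, and then each $\theta_i\pi_i$.

(b) Let $\mathcal P$ exchange two coordinates, and take
\[
P=\begin{pmatrix}1&1/2\\1/4&1\end{pmatrix},\qquad \tilde P=\begin{pmatrix}1&2\\4&1\end{pmatrix},\qquad \Lambda=\diag(1/2,1/4).
\]
Then $P=\Lambda\tilde P\mathcal P$. Hence $\tilde\gamma_j=\mathcal P\gamma_j$ and $\tilde\theta_i\tilde\pi_i=\theta_i\Lambda\pi_i$ give the same $\Omega$, and pure nodes stay pure. A row with $\pi_i=(1/2,1/2)'$ has $\tilde\pi_i=(2/3,1/3)'$.
\end{proof}

\section{Proof for penalized successive projection}
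\begin{proof}[Proof of Lemma \ref{corner}]
Let $v_l$ be the columns of $V$. Consider one pass, and put $M_k=\max_l\|Q_kv_l\|$. Since $Q_k\ne0$, we have $M_k\ge\sigma_K(V)/\sqrt K\ge6r_*$ when $\epsilon$ is small. Some pure point has score at least $M_k-3r_*$. Any point $i$ has score at most $\|Q_kV\omega_i\|-r_i\le M_k-r_i$. Hence
\begin{equation}\label{pass}
r_{i_k}\le3r_*,\qquad \|Q_kV\omega_{i_k}\|\ge M_k-3r_*,\qquad \|Q_kp_{i_k}\|\ge M_k/2 .
\end{equation}

\emph{First pass.} Write $V_0=OU$ with $O$ orthogonal and $U$ upper triangular. The $k$-th column of $O$ lies in the range of $Q_k$. By \eqref{pass}, $|U_{kk}|\ge M_k/2$ and $|U_{kl}|\le M_k+3r_*\le2M_k$. Also $|(O'V)_{kl}|\le M_k$. With $M=\diag(M_1,\dots,M_K)$, back substitution shows that
\[
V_0^{-1}V=(M^{-1}U)^{-1}M^{-1}O'V
\]
has norm $O(1)$. Moreover, $\|V^{-1}V_0\|\le\sqrt K(1+3\epsilon)$ and $\|V_0^{-1}\|\lesssim\|V^{-1}\|$. So the second pass runs on an instance with corner matrix $V_0^{-1}V$, which is bounded and has a bounded inverse, and with pure radii $O(\epsilon)$.

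\emph{Second pass.} We reuse the notation for this instance, so that $\|V\|+\|V^{-1}\|\lesssim1$, $r_*\lesssim\epsilon$ and $M_k\asymp1$. Suppose by induction that, after relabeling, $\|p_{i_l}-v_l\|\lesssim\epsilon$ for $l<k$. Put $z_l=Q_kv_l$ and $\omega=\omega_{i_k}$. By \eqref{pass},
\[
\sum_l\omega(l)\big(M_k^2-\|z_l\|^2\big)+\sum_{l<l'}\omega(l)\omega(l')\|z_l-z_{l'}\|^2=M_k^2-\Big\|\sum_l\omega(l)z_l\Big\|^2\lesssim\epsilon .
\]
All terms on the left are nonnegative. For $l<k$ we have $\|z_l\|\lesssim\epsilon$, so $\omega(l)\lesssim\epsilon$. The largest coordinate of $\omega$ is at least $1/K$, so its index is at least $k$. Relabel this index as $k$. The matrix $[p_{i_1},\dots,p_{i_{k-1}},v_k,\dots,v_K]$ is within $O(\epsilon)$ of $V$, so its smallest singular value is $\gtrsim1$. Hence $\|z_l-z_k\|\gtrsim1$, and thus $\omega(l)\lesssim\epsilon$, for $l>k$. This gives $\|p_{i_k}-v_k\|\lesssim\epsilon$ and completes the induction.

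In the original coordinates we have shown $\|V_0^{-1}(\hat V-V\mathcal P)\|\lesssim\epsilon$. Multiplying by $V^{-1}V_0$ proves the lemma.
\end{proof}

\section{Basic properties of the split and the weights}
Assumption \ref{a1} holds in this section and in the proofs of Lemmas \ref{lemY}--\ref{embed} and Theorem \ref{main}. We write ``w.h.p.'' for an event of probability at least $1-e^{-10L}$, possibly conditional on earlier steps. We use at most $N^6$ such events, so they all hold with probability at least $1-e^{-2L}$.

Let $Z_i$ be independent random matrices with both dimensions at most $N$. Suppose that $\|Z_i\|\le z$ and that $\|\sum_i\E Z_iZ_i'\|$ and $\|\sum_i\E Z_i'Z_i\|$ are at most $v$. The matrix Bernstein inequality \cite[Theorem 1.6]{Tropp} gives
\begin{equation}\label{bern}
\Big\|\sum_i(Z_i-\E Z_i)\Big\|\lesssim\sqrt{vL}+zL\quad\text{w.h.p.}
\end{equation}
One may always take $v=\sum_i\E\|Z_i\|^2$. If instead $\|Z_i\|_F\le z_i$, then
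\begin{equation}\label{hoef}
\Big\|\sum_i(Z_i-\E Z_i)\Big\|_F\lesssim\Big(L\sum_iz_i^2\Big)^{1/2}\quad\text{w.h.p.}
\end{equation}
Indeed, the left side has mean at most $(\sum_iz_i^2)^{1/2}$, and the bounded differences inequality applies with differences $2z_i$.

The constants are chosen in the order $c_0,\tau_0,C_1,C_0$, with $\tau_0\ge2$ and $C_0\ge\tau_0^2$. Until $\tau_0$ is fixed in the proof of Lemma \ref{lemX}, implied constants do not depend on it.

Let $\mathcal G$ be the set of grid points that are at most $\tau_0\tau_*$. Its largest element $\bar\tau$ is at least $\tau_*$, so $\bar\tau\mu(\bar\tau)\ge bT(\bar\tau)$. For $\tau\in\mathcal G$ we have $t_i(\tau)\ge t_i(\tau_*)/\tau_0$. Together with \eqref{basic}, this gives
\begin{equation}\label{grid}
\F(\tau)\succeq\F_*/\tau_0,\qquad \mu(\tau)\ge\tau_0L,\qquad \|\F(\tau)\|\asymp T(\tau).
\end{equation}
Since $1\le\mu(\tau)\le T(\tau)\le K^2nm/\tau$, every point of $\mathcal G$ is at most $N^4$.

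\begin{lem}\label{split}
For all $a$, $s$ and $\tau\in\mathcal G$, w.h.p.,
\[
\sum_{j\in J_{as}}\gamma_j\gamma_j'\succeq\frac{bm}{12}I,\qquad \sum_{i\in R_{as}}t_i(\tau)q_iq_i'\succeq\frac1{12}\F(\tau).
\]
\end{lem}
\begin{proof}
The vectors $z_i=t_i(\tau)^{1/2}\F(\tau)^{-1/2}q_i$ satisfy $\sum_iz_iz_i'=I$ and $\|z_i\|^2\le K^2/(\tau_0L)$. By \eqref{bern}, $\sum_{i\in R_{as}}z_iz_i'$ is within $O(\tau_0^{-1/2})$ of $I/6$. For the columns, use $z_j=(\Pi_c'\Pi_c)^{-1/2}\gamma_j$, for which $\|z_j\|^2\le1/(bC_0L)$.
\end{proof}

From now on we condition on a split with these properties. The next lemma shows that dividing a row by its own regularized degree causes a relative bias of at most $1/\tau$, however sparse the row is.

\begin{lem}\label{self}
Fix a row $i$, a group $J=J_{as}$ and $\tau\ge1$. Put $d=\sum_{j\in J}A_{ij}$, $\bar d=\E d$ and $u_p=\E(d+\tau)^{-p}$ for $p\in\{1/2,1\}$. Then $\bar d\asymp m\theta_i$ and
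\begin{gather*}
1\le u_p(\bar d+\tau)^p\le4^p,\qquad \mathrm{Var}\big((d+\tau)^{-1/2}\big)\le\frac1{\tau(\bar d+\tau)},\\
\big|\E[A_{ij}(d+\tau)^{-p}]-u_p\Omega_{ij}\big|\le u_p\theta_i/\tau\qquad(j\in J).
\end{gather*}
\end{lem}
\begin{proof}
By Lemma \ref{split}, each coordinate of $\sum_{j\in J}\gamma_j$ is at least $bm/12$. So \eqref{basic} gives $bm\theta_i/12\le\bar d\le m\theta_i$. Next,
\[
\big|(d+\tau)^{-1/2}-(\bar d+\tau)^{-1/2}\big|\le\frac{|d-\bar d|}{\sqrt\tau(\bar d+\tau)} .
\]
Since $\mathrm{Var}(d)\le\bar d$, the right side has second moment at most $1/(\tau(\bar d+\tau))$. This gives the variance bound and $u_{1/2}^2\le u_1\le4/(\bar d+\tau)$. The lower bound on $u_p$ is Jensen's inequality.

Finally, $\E[A_{ij}(d+\tau)^{-p}]=\Omega_{ij}\E(d^++\tau)^{-p}$, where $d^+=d-A_{ij}+1\in[d,d+1]$. The ratio of $(d^++\tau)^{-p}$ to $(d+\tau)^{-p}$ lies in $[1-1/\tau,1]$.
\end{proof}

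\section{Proof of consistency for WSC}
\subsection{Proof of Lemma \ref{lemY}}
\begin{proof}
Fix $a$ and $\tau\in\mathcal G$. Drop the argument $\tau$, and put $\rho=T/\tau$. Sums run over $i\in R_{a1}$.

\emph{Decomposition.} For $s=1,2$, let $\Gamma_s=m^{-1/2}\Pi_c(J_{as},:)$. Its singular values lie in $[\sqrt{b/12},1]$. Put $u_{is}=\E(d_{is}+\tau)^{-1/2}$. Let $M_s$ have rows $\sqrt m\,u_{is}\theta_iq_i'$, and let $E_s$ have rows
\begin{align*}
E_{is}'&=\frac{A(i,J_{as})}{\sqrt{d_{is}+\tau}}-u_{is}\Omega(i,J_{as})\\
&=\frac{(A-\Omega)(i,J_{as})}{\sqrt{d_{is}+\tau}}+\big((d_{is}+\tau)^{-1/2}-u_{is}\big)\Omega(i,J_{as}).
\end{align*}
Then $G=(M_1\Gamma_1'+E_1)'(M_2\Gamma_2'+E_2)$. The matrix $S=M_1'M_2$ is symmetric. Since $mu_{is}u_{is'}\theta_i^2\asymp t_i$, Lemma \ref{split} gives $S\asymp M_s'M_s\asymp\F$. Define
\[
\Delta_1=E_1'M_2S^{-1/2},\qquad \Delta_2=E_2'M_1S^{-1/2},\qquad B_s=\Gamma_sS^{1/2}+\Delta_s .
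\]
Expanding the products gives the identity
\begin{equation}\label{square}
G=B_1B_2'+\mathcal R,\qquad \mathcal R=E_1'E_2-\Delta_1\Delta_2' .
\end{equation}

\emph{Noise bounds.} We have $\|A(i,J_{as})\|^2=d_{is}$ and $\|\Omega(i,J_{as})\|^2\le\min(1,\theta_i)\E d_{is}$. Lemma \ref{self} therefore gives
\[
\|E_{is}\|\le3,\qquad \E\|E_{is}\|^2\lesssim t_i/\theta_i,\qquad \|\E E_{is}\|^2\lesssim t_i/\tau^2,\qquad \|\E E_{is}E_{is}'\|\le4\theta_i/\tau .
\]
The first three bounds use the first expression for $E_{is}$, and the last uses the second. In particular, $\|\E E_s\|_F^2\lesssim\rho/\tau$.

The vectors $E_{i1}$ and $E_{i2}$ are independent. So \eqref{bern} applies to $\sum_iE_{i1}E_{i2}'$ with $v\lesssim\rho$, and w.h.p.
\[
\|E_1'E_2\|\lesssim\sqrt{\rho L}+L+\rho/\tau.
\]
Since $\|M_sS^{-1/2}\|_F\lesssim1$, \eqref{hoef} gives $\|\Delta_s\|^2\lesssim L+\rho/\tau$ w.h.p. Using $L\le\mu/\tau_0$ and $\tau\ge\tau_0$, we get
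\begin{equation}\label{noise}
\|\Delta_1\|^2+\|\Delta_2\|^2+\|\mathcal R\|\lesssim\tau_0^{-1/2}(\mu+\rho).
\end{equation}
We work on the event that this holds for all $\tau\in\mathcal G$.

\emph{Singular values.} We have $\|\Gamma_1S\Gamma_2'\|\asymp T$ and $\mu+\rho\le2T$. By \eqref{square} and \eqref{noise}, $\|G-\Gamma_1S\Gamma_2'\|\lesssim\tau_0^{-1/4}T$. So $\sigma_1(G)\asymp T$ for large $\tau_0$.

For every unit vector $v\in\mathbb R^K$ we have $\sigma_K(B_1B_2')\le\|B_1v\|\|B_2v\|$. To see this, reduce to square matrices by QR factorization. If both are invertible, use $1=(B_2v)'(B_1B_2')^{-1}(B_1v)$, and otherwise the claim is trivial. Taking for $v$ the last eigenvector of $S$ yields
\begin{equation}\label{upperK}
\sigma_K(G)\lesssim\mu+\tau_0^{-1/2}\rho .
\end{equation}
Conversely, suppose that $\rho\le C'\mu$ and that $\tau_0$ is large in terms of $C'$. Then \eqref{square} and \eqref{noise} give
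\begin{equation}\label{lowerK}
\sigma_K(B_s)\gtrsim\sqrt\mu,\qquad \sigma_K(G)\gtrsim\mu,
\end{equation}
with constants that do not depend on $C'$.

\emph{The selected regularizer.} At $\tau=\bar\tau$ we have $\rho\le\mu/b$. So \eqref{lowerK} gives $\tau\sigma_K(G)\gtrsim T\gtrsim\sigma_1(G)$. Fix $c_0$ so small that $\bar\tau$ passes the test in Step 2. Then $\hat\tau_a\in\mathcal G$. At $\tau=\hat\tau_a$, the test and \eqref{upperK} give $c_0\rho\lesssim\mu+\tau_0^{-1/2}\rho$. For large $\tau_0$ this implies $\rho\lesssim\mu$, and so \eqref{lowerK} holds at $\hat\tau_a$ as well.

\emph{The singular vectors.} Take $\tau=\hat\tau_a$, and let $\hat U$ contain the top $K$ left singular vectors of $G$. Let $Q_B$ and $Q_\Gamma$ be the projectors onto the column spaces of $B_1$ and $\Gamma_1$. Then
\[
\|(I-Q_B)\hat U\|\le\frac{\|\mathcal R\|}{\sigma_K(G)}\lesssim\tau_0^{-1/2},\qquad
\|(I-Q_\Gamma)Q_B\|\le\frac{\|\Delta_1\|}{\sigma_K(B_1)}\lesssim\tau_0^{-1/4}.
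\]
So $U_0=Q_\Gamma\hat U$ satisfies $\|\hat U-U_0\|_F\lesssim\tau_0^{-1/4}$. Row $j$ of $U_0$ has squared norm at most $Q_\Gamma(j,j)\le12/(bm)$. Hence the projection in Step 2 does not increase the Frobenius distance to $U_0$. For large $\tau_0$ we conclude that
\[
m^{-1/2}\sigma_K(D_a)\ge\sigma_K(\Gamma_1)\sigma_K(U_0)-\|\hat U-U_0\|_F\gtrsim1 .\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lemX}}
\begin{proof}
Condition on $A(R_{a1},J_a)$. This fixes $Y_a$ and $\tau=\hat\tau_a\in\mathcal G$, and we have $T/\tau\lesssim\mu$. Sums over $i$ run over $R_{a2}$. Put $\zeta_j'=mY_a(j,:)D_a^{-1}$. By Lemma \ref{lemY} and the projection in Step 2,
\begin{equation}\label{zeta}
\|\zeta_j\|\lesssim1,\qquad \sum_j\zeta_j\Omega_{ij}=m\theta_iq_i .
\end{equation}
Define
\[
z_i=m(D_a')^{-1}X_a(i,:)'=\frac{\sum_j\zeta_jA_{ij}}{d_{i1}+\tau},\qquad h_i=m\theta_i\E(d_{i1}+\tau)^{-1},\qquad \nu_i=z_i-h_iq_i .
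\]
Then $\|z_i\|\lesssim1$. By Lemma \ref{self}, $h_i\asymp t_i/\theta_i\le1$ and $\|\E\nu_i\|\lesssim h_i/\tau$. With $\bar d=\E d_{i1}$ we have
\[
z_i-\frac{m\theta_iq_i}{\bar d+\tau}=\frac{\sum_j\zeta_j(A_{ij}-\Omega_{ij})-z_i(d_{i1}-\bar d)}{\bar d+\tau}.
\]
So $\E\|z_i-\E z_i\|^2\lesssim\bar d/(\bar d+\tau)^2\lesssim h_i/\tau$. It follows that $\sum_i\theta_i\E\|\nu_i\|^2\lesssim T/\tau\lesssim\mu$. Since $\theta_i$ and $\|\nu_i\|$ are bounded, \eqref{bern} gives, w.h.p.,
\begin{equation}\label{nu}
\sum_i\theta_i\|\nu_i\|^2\lesssim\mu,\qquad \Big\|\sum_i\theta_i(\nu_i-\E\nu_i)q_i'\Big\|\lesssim\sqrt{\mu L}.
\end{equation}

Let $S=\sum_i\theta_ih_iq_iq_i'$, so that $S\asymp\F(\tau)$. Then
\[
m(D_a')^{-1}F_a=\sum_i\theta_iz_iq_i'=S^{1/2}(I+\Xi)S^{1/2},\qquad \Xi=S^{-1/2}\Big(\sum_i\theta_i\nu_iq_i'\Big)S^{-1/2}.
\]
Note that $\sum_i\theta_ih_i\|S^{-1/2}q_i\|^2=K$. By the Cauchy--Schwarz inequality,
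\[
\|\E\Xi\|\lesssim\frac1{\tau\sqrt\mu}\sum_i\theta_ih_i\|S^{-1/2}q_i\|\lesssim\frac{\sqrt T}{\tau\sqrt\mu}\lesssim\tau_0^{-1/2}.
\]
By \eqref{nu} and \eqref{grid}, also $\|\Xi-\E\Xi\|\lesssim\sqrt{L/\mu}\le\tau_0^{-1/2}$. We now fix $\tau_0$ so large that the earlier requirements hold and $\|\Xi\|\le1/2$. Implied constants may depend on $\tau_0$ from here on.

It follows that $F_a$ is invertible and that $\xi_i=\F_*^{1/2}S^{-1/2}(I+\Xi)^{-1}S^{-1/2}z_i$. By \eqref{grid}, $\|\xi_i\|\lesssim\|S^{-1/2}z_i\|\lesssim\mu^{-1/2}\le L^{-1/2}$. Finally,
\[
\sum_i\theta_i\|\xi_i\|^2\lesssim\sum_i\theta_ih_i^2\|S^{-1/2}q_i\|^2+\frac1\mu\sum_i\theta_i\|\nu_i\|^2\lesssim1 .\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{embed}}
\begin{proof}
Condition on the three diagonal blocks, and put $W=A-\Omega$. For $j\notin J_a$, for $i\notin R_g$ and for $a\ne g$, respectively, write
\[
X_a'A(:,j)=F_a(\gamma_j+\varepsilon_{aj}),\quad A(i,:)Y_g=(\theta_iq_i+f_{gi})'D_g,\quad H_{ag}=F_a(I+\Delta_{ag})D_g .
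\]
Let $\xi_i$ belong to block $a$, and let $\zeta_j$ from \eqref{zeta} belong to block $g$. Then
\[
\F_*^{1/2}\varepsilon_{aj}=\sum_iW_{ij}\xi_i,\qquad f_{gi}=\frac1m\sum_jW_{ij}\zeta_j,\qquad \F_*^{1/2}\Delta_{ag}=\frac1m\sum_{i,j}W_{ij}\xi_i\zeta_j' .
\]
Only entries outside the diagonal blocks occur in these sums. They are independent and centered, with $\E W_{ij}^2\le\theta_i$. By \eqref{bern}, \eqref{zeta} and Lemma \ref{lemX}, w.h.p.,
\[
\|\F_*^{1/2}\varepsilon_{aj}\|\lesssim\sqrt L,\qquad \|f_{gi}\|\lesssim\sqrt{\theta_iL/m}+L/m,\qquad \|\F_*^{1/2}\Delta_{ag}\|\lesssim\sqrt{L/m}.
\]
For large $C_0$ this implies $\|\varepsilon_{aj}\|\le1$ and $\|\Delta_{ag}\|\le m^{-1/2}\le1/2$.

Before the transformation by $\Psi$, we thus have $y_j=F_1(\gamma_j+\varepsilon_j)$. Here $\varepsilon_j=\varepsilon_{1j}$ for $j\notin J_1$, and
\[
\varepsilon_j=\varepsilon_{2j}+(\Delta_{13}-\Delta_{23})(I+\Delta_{23})^{-1}(\gamma_j+\varepsilon_{2j})\qquad\text{for }j\in J_1 .
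\]
In both cases $\varepsilon_j'P'\Sigma(\tau_*)P\varepsilon_j=\|\F_*^{1/2}\varepsilon_j\|^2\lesssim L$, which gives the two bounds on $\varepsilon_j$. Likewise $x_i'=(\theta_iq_i+f_{gi})'(I+\Delta_{1g})^{-1}F_1^{-1}$ with $g\in\{2,3\}$. This equals $(\theta_iq_i+f_i)'F_1^{-1}$ with $\|f_i\|\lesssim\|f_{gi}\|+\theta_i/\sqrt m$. Since $\theta_i\le K$, the bound on $f_i$ follows.

The transformation replaces $F_1$ by $B=\Psi^{-1/2}F_1$. We have $B\Phi B'=I$ for $\Phi=m^{-1}\sum_j(\gamma_j+\varepsilon_j)(\gamma_j+\varepsilon_j)'$. For large $C_0$, Assumption \ref{a1} gives $\Phi\asymp I$. So $B$ and $B^{-1}$ are bounded.
\end{proof}

\subsection{Proof of Theorem \ref{main}}
\begin{proof}
The map $\mathcal N$ is invariant under positive scaling. For every probability vector $\pi$, the triangle inequality gives
\begin{equation}\label{norm}
\|\mathcal N(z)-\pi\|_1\le2\|z-\pi\|_1 .
\end{equation}

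\emph{Column nodes.} Put $\epsilon_c=\sqrt{L/\mu_*}\le C_0^{-1/2}$. By Lemma \ref{embed}, Lemma \ref{corner} applies with $V=B$ and a common radius $O(\epsilon_c)$. After relabeling, $\hat B^{-1}y_j=(I+O(\epsilon_c))(\gamma_j+\varepsilon_j)$. The column bound follows from \eqref{norm}.

\emph{The radii are valid.} Put $\eta=\sqrt{L/\lambda_*}\le K\epsilon_c$, $\tilde\gamma=m^{-1}\sum_j(\gamma_j+\varepsilon_j)$ and $\alpha=P\tilde\gamma$. Each coordinate of $m^{-1}\sum_j\gamma_j$ is at least $b$. So for large $C_0$ the entries of $\alpha$ lie in $[b/2,2]$. Define
\[
V=(B')^{-1}P'\diag(\alpha)^{-1},\qquad \omega_i=\diag(\alpha)\pi_i/(\pi_i'\alpha).
\]
Then $\|V\|\lesssim1$, $\|V^{-1}\|\lesssim1/\sigma_K(P)$, and
\[
p_i=(B')^{-1}\frac{q_i+f_i/\theta_i}{\pi_i'\alpha+f_i'\tilde\gamma/\theta_i},\qquad V\omega_i=(B')^{-1}\frac{q_i}{\pi_i'\alpha}.
\]
We have $bm\theta_i\le\E d_i\le m\theta_i$, and $|d_i-\E d_i|\le\E d_i/2+CL$ w.h.p.\ by \eqref{bern}. For large $C_1$, every row kept in Step 5 therefore has $d_i\asymp m\theta_i$ and $\|f_i\|/\theta_i\lesssim\sqrt{L/d_i}\le1/C_1$. For these rows, $\|p_i-V\omega_i\|\lesssim\sqrt{L/d_i}$ with a constant that does not depend on $C_1$. Fix $C_1$ larger than this constant. Then $\|p_i-V\omega_i\|\le r_i$.

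\emph{Row nodes.} Put $\epsilon_*=\sigma_K(P)^{-1}\sqrt{L/(m\theta_*)}$. The error never exceeds $2$, so we may assume that $\epsilon_*$ is below a small constant. Since $\sigma_K(P)\le K$, the quantity $m\theta_*/L$ is then large. So each community has a pure row that is kept and has radius $O(\sqrt{L/(m\theta_*)})$. By Lemma \ref{corner}, after relabeling, $\hat V=V(I+O(\epsilon_*))$.

The columns of $V$ satisfy $v_k'y_j=(P\gamma_j+P\varepsilon_j)_k/\alpha_k$. By \eqref{basic} and Lemma \ref{embed}, $\alpha_k\hat\Lambda_{kk}=1+O(\epsilon_*+\eta)$. Also $V^{-1}x_i=\diag(\alpha)(\theta_i\pi_i+(P')^{-1}f_i)$. Hence
\[
\theta_i^{-1}\hat\Lambda\hat V^{-1}x_i=\big(I+O(\epsilon_*+\eta)\big)\big(\pi_i+(P')^{-1}f_i/\theta_i\big).
\]
If $m\theta_i\ge L$, then $\|(P')^{-1}f_i\|/\theta_i\lesssim\sigma_K(P)^{-1}\sqrt{L/(m\theta_i)}$, and \eqref{norm} gives the row bound. If $m\theta_i<L$, the bound is trivial for $C\ge2K$.
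\end{proof}

\subsection{Proof of Corollary \ref{compare}}
\begin{proof}
Put $\tau=m\theta_{\max}$. Since $\sigma_K^2(\Omega)\le nm\theta_{\max}^2$, we have $\tau\ge CL$, and so $m\ge CL/K$. At this $\tau$ we have $t_i(\tau)=\theta_i^2/\theta_{\max}$. Using $\|\Pi_c\|^2\le m$, we get
\[
\tau\mu(\tau)=m\sigma_K^2(\Theta\Pi_rP)\ge\sigma_K^2(\Omega)\ge C\theta_{\max}NL\ge T(\tau).
\]
Thus $\tau_*\le\tau$ and $\mu_*\ge\mu(\tau)\ge CL$, which proves Assumption \ref{a1}. Moreover, $\lambda_*\ge\theta_{\min}^2\sigma_K^2(\Pi_r)/\theta_{\max}$. So $\sqrt{L/\lambda_*}\le\sigma_K(P)\varpi\sqrt m$ and $\sqrt{L/\mu_*}\le\varpi\sqrt m$. Finally, $\sigma_K(\Pi_r)\sigma_K(\Pi_c)\le\sqrt{nm}$ gives $\sigma_K(P)^{-1}\sqrt{L/(m\theta_{\min})}\le\varpi\sqrt n$.
\end{proof}

\section{Proof of optimality}
\subsection{Proof of Theorem \ref{minimax}(a)}
\begin{proof}
At $\tau=\sigma^{-2}$ we have $w_i/4\le t_i(\tau)\le w_i$. So $\tau\mu(\tau)\ge\lambda_K(\Sigma(\tau))\ge b\T\ge bT(\tau)$. Hence $\tau_*\le\sigma^{-2}$, $\lambda_*\ge b\T$ and $\mu_*\ge b\sigma^2\T$. Now apply Theorem \ref{main}.
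\end{proof}

\subsection{Proof of Theorem \ref{minimax}(b) and (c)}
\begin{proof}
We use the following reduction. Suppose that two priors each give $\mathcal C$ mass at least $1-e^{-L}$. Suppose that the target membership is constant under each prior, and that the two values are at $\ell$-distance at least $2\delta$. Suppose also that the two marginal laws $\mathbb Q_0,\mathbb Q_1$ of $A$ have Kullback--Leibler divergence at most $L/2$. The Bretagnolle--Huber inequality \cite[Lemma 2.6]{Tsy} gives $\mathbb Q_0(E)+\mathbb Q_1(E^c)\ge\frac12e^{-L/2}$ for every event $E$. So at some point of $\mathcal C$, any estimator has loss at least $\delta$ with probability at least $\frac14e^{-L/2}-e^{-L}$. This exceeds $e^{-L}$ for $L\ge5$. To bound $\ell$ from below, we compare the largest coordinates of the two vectors.

\emph{Row labels.} Let $i_0$ and $j_0$ be the target nodes. Choose distinct rows $i_1,\dots,i_K$ in $\{1,\dots,i_*\}\setminus\{i_0\}$, with $i_1=i_*$ if $i_0\ne i_*$. Put $n_0=\lceil C_2L\rceil$ for a large $C_2=C_2(K)$. Give the rows $i\le n_0$ the labels $1,\dots,K$ cyclically, and give the other rows independent uniform labels. Then reset the label of $i_k$ to $k$ for $1\le k\le K$. Write $k(i)$ for the label of row $i$.

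Since the $w_i$ are nonincreasing, the cyclic assignment gives each label $w$-weight at least $K^{-1}\sum_{i\le n_0}w_i-w_1$. Also $\sum_{i>n_0}w_i^2\le\T^2/n_0$. By Hoeffding's inequality, with probability at least $1-e^{-L}$, each label has weight at least
\[
\frac\T K-\frac\T{4K}-(K+2)w_1\ge\frac\T{2K}
\]
among the rows other than $i_0,\dots,i_K$. We call such a labeling balanced.

\emph{Common notation.} Put $s=2\sigma\le1/2$ and $P_0=(1-s)\mathbf 1\mathbf 1'+sI$. For $\epsilon\in(0,1/4]$, put
\begin{gather*}
h=\tfrac12(e_1+e_2),\qquad u=(1-\epsilon)e_1+\epsilon e_2,\\
M=[u,e_2,\dots,e_K],\qquad \Lambda=\diag(1-s\epsilon,1,\dots,1).
\end{gather*}
Then $\sigma_K(M)\ge1/2$ and $M^{-1}h=(e_1+(1-2\epsilon)e_2)/(2-2\epsilon)$. Each of $P_0$, $\Lambda^{-1}P_0M$ and $\Lambda^{-1}M'P_0$ has unit diagonal, entries in $[0,1]$ and smallest singular value at least $\sigma$.

All laws below have edge probabilities $\vartheta_i\pi_i'P_0\gamma_j\in[\vartheta_i/2,\vartheta_i]$. Unless stated otherwise, $\pi_{i_0}=h$ and $\pi_i=e_{k(i)}$ for $i\ne i_0$. For $p,p'$ in this interval,
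\begin{equation}\label{kl}
\KL(\mathrm{Ber}(p),\mathrm{Ber}(p'))\le\frac{(p-p')^2}{p'(1-p')}\le\frac{4(p-p')^2}{\vartheta_i}.
\end{equation}

\emph{The cost of moving one column.} Keep the labels random, and move one $\gamma_j$ by $\pm\epsilon(e_1-e_2)$. We claim that the marginal laws before and after the move satisfy
\begin{equation}\label{klcol}
\KL\lesssim\epsilon^2(L+\sigma^2\T).
\end{equation}
The rows of $A$ are independent under both laws, so we add their contributions. At most $n_0+K+1$ rows have a fixed membership. By \eqref{kl}, each contributes at most $\epsilon^2$.

Consider a row $i$ with a random label. Its entries outside column $j$ have the same law before and after the move. Let $Q_k$ be their law given label $k$, and let $\psi_k$ be the posterior probability of label $k$ given these entries. The conditional mean of $A_{ij}$ changes by $\vartheta_is\epsilon|\psi_1-\psi_2|$. By the chain rule and \eqref{kl}, the row contributes at most $4\vartheta_is^2\epsilon^2\E(\psi_1-\psi_2)^2$. This expectation is at most $1$. Summing over the possible values $x$ of these entries, we also get
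\begin{align*}
\E(\psi_1-\psi_2)^2&=\frac1K\sum_x\frac{(Q_1(x)-Q_2(x))^2}{\sum_kQ_k(x)}\le\sum_x\Big(\sqrt{Q_1(x)}-\sqrt{Q_2(x)}\Big)^2\\
&\le\KL(Q_1,Q_2)\le4m\vartheta_is^2 .
\end{align*}
So the row contributes $O(\epsilon^2\sigma^2w_i)$, and \eqref{klcol} follows.

\emph{Construction 1: a pure column.} Pick $j_1\ne j_0$. Let $\gamma_{j_0}=h$ and $\gamma_{j_1}=e_1$, and let the other columns cycle through $u,e_2,\dots,e_K$. With $P=P_0$, $\theta=\vartheta$ and random labels, this defines the first prior. For the second prior, move $\gamma_{j_1}$ to $u$. The resulting edge probabilities are those of the DiDCMM with
\[
\tilde\gamma_j=M^{-1}\gamma_j,\qquad \tilde P=\Lambda^{-1}P_0M,\qquad \tilde\theta_i\tilde\pi_i=\vartheta_i\Lambda\pi_i .
\]
Each of $u,e_2,\dots,e_K$ is used by at least $m/(2K)$ columns, $\sigma_K^2(M)\ge1/4$ and $4b\le1/(8K)$. Pure rows stay pure, and $\tilde\theta_i\in[\vartheta_i/2,\vartheta_i]$. So both parameter sets lie in $\mathcal C$ whenever the labeling is balanced.

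The largest coordinate of $\tilde\gamma_{j_0}$ is at least $1/2+\epsilon/2$. That of $\tilde\pi_{i_0}$ is $1/(2-s\epsilon)\ge1/2+s\epsilon/4$. By \eqref{klcol} we may take $\epsilon=c\,\delta_c(L)$. This proves the column bound in (b), and a row lower bound of order $\sigma\delta_c(L)$.

In the next two constructions we fix a balanced labeling, and the columns cycle through $e_1,\dots,e_K$. By \eqref{kl}, moving one $\pi_i$ by $\pm\epsilon(e_1-e_2)$ then gives divergence at most $4m\vartheta_is^2\epsilon^2$.

\emph{Construction 2: the row itself.} Move $\pi_{i_0}$ from $h$ to $h+\epsilon(e_1-e_2)$. Both parameter sets lie in $\mathcal C$. This gives a lower bound of order $\min\{1,\sigma^{-1}\sqrt{L/(m\vartheta_{i_0})}\}$.

\emph{Construction 3: a pure row.} Suppose that $i_0\ne i_*$. Take $\pi_{i_*}=e_1$, $\pi_{i_0}=h$, and $\pi_i=Me_{k(i)}$ for all other rows. This parameter set lies in $\mathcal C$. Move $\pi_{i_*}$ to $u$. The resulting edge probabilities are those of the member of $\mathcal C$ with the same $\Pi_c$ and
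\[
\tilde P=\Lambda^{-1}M'P_0,\qquad \tilde\theta_i\tilde\pi_i=\vartheta_i\Lambda M^{-1}\pi_i .
\]
Here $\tilde\pi_{i_0}$ is proportional to $(1-s\epsilon)e_1+(1-2\epsilon)e_2$, so its largest coordinate is at least $1/2+3\epsilon/8$. This gives a lower bound of order $\min\{1,\sigma^{-1}\sqrt{L/(m\vartheta_*)}\}$. If $i_0=i_*$, Construction 2 already gives this bound.

The largest of the three row bounds is at least a constant times $\delta_{r,i_0}(L)$. This proves (b).

\emph{Part (c).} Use the random labels with $L=\log m$. Let $m_1=\lfloor m/2\rfloor$ columns have membership $h$, and let the others cycle through $e_1,\dots,e_K$. Form $m_1$ alternatives by moving one of the former columns to $h+\epsilon(e_1-e_2)$. Each alternative gives $\mathcal C$ mass at least $1-1/m$, and any two are at distance at least $\epsilon$ in the loss $\max_j\ell$. Take $\epsilon=c\,\delta_c(\log m)$. By \eqref{klcol}, each alternative has divergence at most $(\log m)/10$ from the unmoved law. By Fano's inequality \cite[Section 2.7]{Tsy}, every test among the alternatives has average error probability at least
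\[
1-\frac{(\log m)/10+\log2}{\log m_1}\ge\frac34
\]
for large $m$. So at some point of $\mathcal C$, the loss is at least $\epsilon/2$ with probability at least $3/4-1/m\ge1/2$.
\end{proof}

\end{document}
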